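# A Sharp Threshold for a Sliding Window Method in Constrained Convex Minimization, and Its Failure for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viscosity method with a constant anchor withdraws its past corrections proportionally, at a rate $\alpha_n$. We study the method that withdraws them at the same rate but oldest first, so that only a sliding window is kept. Assume that $0<\alpha_n\le1$, $\sum\alpha_n=\infty$, $n\alpha_n$ is nonincreasing and $n^2\alpha_n$ is nondecreasing. Consider $L$-smooth constrained convex minimization with step size below $1/L$, coupled with an equilibrium problem of potential type. We prove that the method converges strongly to the nearest common solution on every consistent instance if and only if $\sum n\alpha_n^2/\sqrt{\alpha_1+\dots+\alpha_n}=\infty$. For $\alpha_n=1/(n(1+\log n)^a)$ this means $a\le1/3$. Otherwise the method fails to converge for a convex function on $\mathbb R^3$. For general monotone equilibrium problems, each of these windows admits a nonconvergent example in $\mathbb R^3$.

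*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K10, 90C25.

*Key words and phrases:* equilibrium problem, convex minimization, viscosity method, sliding window, strong convergence, control condition.

## 1. Introduction

Equilibrium problems and constrained convex minimization problems can both be written as fixed point problems, and the usual strongly convergent algorithms treat them alike. This paper examines the mechanism behind those algorithms and finds a variant of it that tells the two problems apart.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $\phi:C\times C\to\mathbb R$, let $EP(\phi)$ be the set of $x\in C$ such that
$$\phi(x,y)\ge0,\qquad y\in C.\tag{1.1}$$
For a smooth convex function $g$, let $U$ be the solution set of
$$\text{Minimize }\{g(x):x\in C\}.\tag{1.2}$$
We seek a point of $S:=U\cap EP(\phi)$.

In 2011, Xu [17] showed that the gradient-projection algorithm for (1.2) need not converge strongly. The standard remedy is the anchor of Halpern [9], or its viscosity form due to Moudafi [11]. In 2012, Tian and Liu [16] applied it to the pair (1.1), (1.2).

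In 2022, Yazdi, Shabani and Hashemi Sababe [18] studied the scheme
$$\begin{cases}y_n=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nQ_{r_n}x_n\big),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_ny_n.\end{cases}\tag{1.3}$$
Here $Q_r$ is the resolvent of $\phi$, $T_n$ is a relaxed gradient-projection step, $f$ is a contraction, and $F$ is Lipschitz and strongly monotone. They proved strong convergence under $\alpha_n\to0$, $\sum\alpha_n=\infty$ and some regularity conditions. In 2026, Sulaver [15] determined how fast $r_n$ may vanish in a related scheme.

The meaning of the condition $\sum\alpha_n=\infty$ is clearest when $C=H$, $F=I$, $\mu=\gamma=1$, $\beta_n=0$ and $f\equiv u=x_1$. In terms of the corrections $d_k=x_k-T_kQ_{r_k}x_k$, the scheme (1.3) then reads
$$x_{n+1}=u-\sum_{k\le n}\Big(\prod_{j=k}^n(1-\alpha_j)\Big)d_k.$$
So the condition ensures that every correction is eventually withdrawn. It is natural to ask whether this is the reason for convergence, or whether the order of withdrawal matters.

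In this paper we answer the question for the rule "oldest first", under the regularity assumptions on $\alpha_n$ listed in the abstract. For minimization problems, and for equilibrium problems of potential type, the condition $\sum\alpha_n=\infty$ has to be replaced by
$$\sum_{n=1}^\infty\frac{n\alpha_n^2}{\sqrt{\alpha_1+\dots+\alpha_n}}=\infty,\tag{1.4}$$
which is necessary and sufficient. Sufficiency is proved for a much larger class of withdrawal rules. For general monotone equilibrium problems, none of these sequences $\{\alpha_n\}$ works, not even $\alpha_n=1/n$. Both failures occur in dimension three, so they are unrelated to the difference between weak and strong convergence.

Returning an old correction before making a new one is the idea of Dykstra's algorithm [4]; see [10] for general control sequences. There the corrections belong to different sets. Here a growing number of them belong to one operator. Our convergence proof borrows the dual function of [4, 7], written with affine minorants as in dual averaging [12], and a weighted energy estimate of the kind used by Güler [8]. Iterations built from affine combinations of past iterates are studied in [5].

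Our examples are built by prescribing an orbit and then interpolating a convex function, by the formula of Rockafellar [14]. Counterexamples for other methods of convex minimization appear in [3, 13]. To our knowledge, condition (1.4) and the spiral orbit that shows its necessity are new.

## 2. Preliminaries

Throughout, $g$ is differentiable on a neighbourhood of $C$ and convex on $C$, and $\nabla g$ is $L$-Lipschitz on $C$. Thus
$$0\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\tfrac L2\|y-x\|^2,\qquad x,y\in C.\tag{2.1}$$
The bifunction satisfies the usual conditions [2]. For all $x,y,z\in C$:

- $(A_1)$ $\phi(x,x)=0$;
- $(A_2)$ $\phi(x,y)+\phi(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- $(A_4)$ $\phi(x,\cdot)$ is convex and lower semicontinuous (l.s.c.).

**Lemma 2.1.** ([6]) *For $r>0$ and $z\in H$ there is a unique point $x=Q_rz\in C$ such that*
$$r\phi(x,y)\ge\langle z-x,y-x\rangle,\qquad y\in C.$$
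*The fixed point set of $Q_r$ is $EP(\phi)$.*

**Definition 2.2.** The bifunction $\phi$ is *of potential type* if there is an l.s.c. convex function $\varphi:C\to\mathbb R$ with $\phi(x,y)\le\varphi(y)-\varphi(x)$ for all $x,y\in C$.

In this case Lemma 2.1 shows that $Q_r$ is the proximal mapping of $r\varphi$, and hence $EP(\phi)=\arg\min_C\varphi$. For example, $\phi=0$ is of potential type, with $Q_r=P_C$.

**Lemma 2.3.** ([1, Chapter 21]) *A nonempty monotone subset of $H\times H$ with bounded range is contained in the graph of a maximal monotone operator with bounded range. Such an operator has domain $H$ and a closed graph.*

**Lemma 2.4.** (Moreau; see [1, Chapters 12 and 18]) *The mappings $I-\nabla g$, where $g:H\to\mathbb R$ is convex with nonexpansive gradient, are exactly the proximal mappings of proper l.s.c. convex functions.*

Given positive numbers $\alpha_n$, put
$$\theta_0=0,\qquad\theta_n=\alpha_1+\dots+\alpha_n,\qquad I_n=(\theta_{n-1},\theta_n].$$
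We use the following conditions:

- $(B_1)$ $0<\alpha_n\le1$ and $\sum\alpha_n=\infty$;
- $(B_2)$ $n\alpha_n$ is nonincreasing and $n^2\alpha_n$ is nondecreasing.

**Lemma 2.5.** *Under $(B_1)$ and $(B_2)$, for $k<n$,*
$$\frac{\alpha_n}{\alpha_k}\le\exp\Big(-\frac{\theta_n-\theta_k}{k\alpha_k}\Big)\le e^{\theta_k-\theta_n}.$$
*Moreover, $\alpha_n\le e^{1-\theta_n}$ and $\sum_{j>n}\alpha_j^2\le n\alpha_n^2$ for all $n$.*

*Proof.* For $j\ge k$ we have $\alpha_j\le k\alpha_k/j$. Hence $\alpha_n/\alpha_k\le k/n$ and $\theta_n-\theta_k\le k\alpha_k\log(n/k)$. Since $k\alpha_k\le1$, the displayed inequalities follow. Taking $k=1$ gives the bound on $\alpha_n$. The last bound follows from $\sum_{j>n}j^{-2}\le1/n$. □

## 3. An Iterative Scheme

A *withdrawal rule* is an array $(h_{n,k})_{1\le k\le n}$ with
$$1=h_{k,k}\ge h_{k+1,k}\ge h_{k+2,k}\ge\dots\ge0.$$
For $k<n$, the number $\kappa_{n,k}:=h_{n-1,k}-h_{n,k}$ is the fraction of the $k$th correction withdrawn at time $n$. Put $\mu_n:=1-\sum_{k<n}\kappa_{n,k}$.

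Fix $x_0=u\in C$, $r>0$, and $\lambda>0$ with $\tau:=\lambda L<1$. For $n\ge1$ define
$$\begin{cases}e_n=\sum_{k<n}\kappa_{n,k}d_k,\\ x_n=Q_r\big(x_{n-1}-\lambda\nabla g(x_{n-1})+e_n\big),\\ d_n=x_{n-1}+e_n-x_n.\end{cases}\tag{3.1}$$
By induction,
$$x_n=u-\sum_{k\le n}h_{n,k}d_k.\tag{3.2}$$

The *proportional rule* $\kappa_{n,k}=\alpha_nh_{n-1,k}$ gives $e_n=\alpha_n(u-x_{n-1})$, the usual viscosity term. The *window rule* is
$$h_{n,k}=\frac{|I_k\cap(\theta_n-1,\theta_n]|}{\alpha_k},\qquad\text{so that}\qquad\kappa_{n,k}=\frac{|I_k\cap(I_n-1)|}{\alpha_k}.\tag{3.3}$$
It keeps the corrections made during the last unit of the clock $\theta$, the oldest one fractionally.

Our main result is the following.

**Theorem 3.1.** *Let $\{\alpha_n\}$ satisfy $(B_1)$ and $(B_2)$, and use the window rule in (3.1).*

(i) *If (1.4) holds, then $\{x_n\}$ converges strongly to $q=P_Su$ whenever $\phi$ is of potential type and $S\ne\emptyset$. The point $q\in S$ is the unique solution of the variational inequality $\langle u-q,x-q\rangle\le0$, $x\in S$.*

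(ii) *If (1.4) fails, there is a Lipschitz convex function $\varphi$ on $\mathbb R^3$ that has a minimizer and the following property. For $C=H=\mathbb R^3$, $\phi(x,y)=\varphi(y)-\varphi(x)$, $g=0$, $u=0$ and $r=1$, the sequence $\{x_n\}$ is bounded and its cluster points form a nondegenerate segment.*

(iii) *Whether or not (1.4) holds, the behaviour in (ii) occurs for some bifunction on $\mathbb R^3$ that satisfies $(A_1)$–$(A_4)$ and has $EP(\phi)\ne\emptyset$.*

Parts (ii) and (iii) are proved in Section 4. Part (i) follows from a result on general rules, in which $(B_2)$ is not assumed.

**Theorem 3.2.** *Let $\phi$ be of potential type and $S\neq\emptyset$. Suppose that there are nonincreasing sequences $\{\alpha_n\}\subset(0,1]$ and $\{c_n\}\subset(0,\infty)$, and constants $K_0,\eta>0$, such that*

- $(C_1)$ $\sum_{k<n}\kappa_{n,k}\alpha_k\le\alpha_n$;
- $(C_2)$ $h_{n,k}\le K_0e^{-\eta(\theta_n-\theta_k)}$;
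- $(C_3)$ $\mu_n\ge c_n(1/\alpha_{n+1}-1/\alpha_n)$;
- $(C_4)$ $\alpha_n/c_n\to0$ *and* $\sum c_n\alpha_n/\sqrt{\theta_n}=\infty$.

*Then $x_n\to q=P_Su$ and $d_n\to0$ strongly.*

The proof uses two lemmas, in which $\phi$ is of potential type and $S\ne\emptyset$. Let $G$ equal $r\varphi+\lambda g-\min_C(r\varphi+\lambda g)$ on $C$ and $+\infty$ elsewhere. Since $\varphi$ and $g$ have a common minimizer, $G\ge0$ vanishes exactly on $S$. Write $G_n=G(x_n)$ and $\Delta_n=x_n-x_{n-1}$.

For $y\in C$, Lemma 2.1 and (2.1) give
$$\begin{aligned}r\varphi(y)&\ge r\varphi(x_n)+\langle d_n-\lambda\nabla g(x_{n-1}),y-x_n\rangle,\\ g(y)&\ge g(x_n)+\langle\nabla g(x_{n-1}),y-x_n\rangle-\tfrac L2\|\Delta_n\|^2.\end{aligned}$$
Therefore
$$G(y)\ge\ell_n(y):=G_n+\langle d_n,y-x_n\rangle-\tfrac\tau2\|\Delta_n\|^2,\qquad y\in H.\tag{3.4}$$

**Lemma 3.3.** *Assume that $\mu_n\ge0$ for all $n$. Put*
$$D_n=\tfrac12\|x_n-u\|^2+\sum_{k\le n}h_{n,k}\ell_k(x_n),\qquad D^*=\tfrac12\|q-u\|^2.$$
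*Then $D_0=0$, the sequence $\{D_n\}$ is nondecreasing, and*
$$\tfrac12\|x_n-q\|^2\le D^*-D_n,\qquad\sum_{n\ge1}\Big(\tfrac{1-\tau}2\|\Delta_n\|^2+\mu_nG_n\Big)\le D^*.\tag{3.5}$$

*Proof.* Let $\Phi_n(y)=\frac12\|y-u\|^2+\sum_{k\le n}h_{n,k}\ell_k(y)$. By (3.2), $\nabla\Phi_n(y)=y-x_n$, so
$$\Phi_n(y)=D_n+\tfrac12\|y-x_n\|^2.$$
Since $\ell_k(q)\le0$, we have $\Phi_n(q)\le D^*$. This is the first inequality in (3.5).

Next, evaluate $\Phi_n=\Phi_{n-1}+\ell_n-\sum_{k<n}\kappa_{n,k}\ell_k$ at $x_n$ to get
$$D_n-D_{n-1}=\tfrac{1-\tau}2\|\Delta_n\|^2+\mu_nG_n+\sum_{k<n}\kappa_{n,k}\big(G_n-\ell_k(x_n)\big).\tag{3.6}$$
Every term on the right is nonnegative. Summing over $n$ completes the proof. □

**Lemma 3.4.** *Assume $(C_1)$. Put $w_n=1/\alpha_n$ and $N_n=\sum_{k\le n}h_{n,k}w_k\|d_k\|^2$. Then*
$$2w_nG_n+N_n+(1-\tau)\sum_{j=2}^nw_j\|\Delta_j\|^2\le R_n,\tag{3.7}$$
*where $R_n:=2w_1G_1+N_1+2\sum_{j=1}^{n-1}(w_{j+1}-w_j)G_j$.*

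*Proof.* Let $n\ge2$. Take $y=x_{n-1}$ in (3.4) and use $e_n=d_n+\Delta_n$. This yields
$$2(G_n-G_{n-1})\le\|e_n\|^2-\|d_n\|^2-(1-\tau)\|\Delta_n\|^2.$$
By the Cauchy–Schwarz inequality and $(C_1)$,
$$w_n\|e_n\|^2\le\sum_{k<n}\kappa_{n,k}w_k\|d_k\|^2=N_{n-1}-N_n+w_n\|d_n\|^2.$$
Hence
$$2w_n(G_n-G_{n-1})+N_n-N_{n-1}+(1-\tau)w_n\|\Delta_n\|^2\le0.$$
Summation by parts gives (3.7). □

*Proof of Theorem 3.2.* Condition $(C_3)$ gives $\mu_n\ge0$, and $(C_4)$ gives $\theta_n\to\infty$. We argue in four steps.

**Step 1.** *$G_n\to0$ and $d_n\to0$.* The sequence $\{R_n\}$ is nondecreasing. By $(C_3)$ and (3.5),
$$\sum_nc_n(R_{n+1}-R_n)\le2D^*.\tag{3.8}$$
Since $\{c_n\}$ is nonincreasing, $c_nR_n\le c_1R_1+2D^*$. Now (3.7) gives
$$2G_n+\|d_n\|^2\le\alpha_nR_n=O(\alpha_n/c_n)\to0.$$

**Step 2.** *The quantities $O_n:=\sum_{k\le n}h_{n,k}\alpha_k\|x_n-x_k\|^2$ satisfy $\sum_{i\le n}\alpha_iO_i\le K_1R_n$ for some constant $K_1$.* By the Cauchy–Schwarz inequality,
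$$\|x_i-x_k\|^2\le(\theta_i-\theta_k)\sum_{k<j\le i}w_j\|\Delta_j\|^2.$$
By $(C_2)$, $h_{i,k}(\theta_i-\theta_k)$ is at most a constant times $e^{-\eta(\theta_i-\theta_k)/2}$. So the total coefficient of $w_j\|\Delta_j\|^2$ is at most a constant times
$$\sum_{i\ge j}\alpha_ie^{-\eta(\theta_i-\theta_{j-1})/2}\cdot\sum_{k<j}\alpha_ke^{-\eta(\theta_{j-1}-\theta_k)/2}\le\frac{4e^{\eta/2}}{\eta^2}.$$
The claim follows from (3.7).

**Step 3.** *$\liminf N_nO_n=0$.* By Step 2 and (3.7),
$$\sum_{i\le n}\alpha_iN_iO_i\le K_1R_n^2.$$
If the claim were false, there would be $\delta>0$ and $n_1$ such that $X_n:=R_n-\delta\sqrt{\theta_n}\ge0$ for $n\ge n_1$. Summation by parts then gives
$$\sum_{n=n_1}^{m}c_n(X_{n+1}-X_n)\ge-c_{n_1}X_{n_1}\qquad(m\ge n_1).$$
With (3.8), this shows that $\sum c_n(\sqrt{\theta_{n+1}}-\sqrt{\theta_n})<\infty$. But the $n$th term is at least $c_{n+1}\alpha_{n+1}/(2\sqrt{\theta_{n+1}})$, which contradicts $(C_4)$.

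**Step 4.** *Strong convergence.* The definition of $D_n$ and the Cauchy–Schwarz inequality give
$$D_n\ge\tfrac12\|x_n-u\|^2-\sqrt{N_nO_n}-\tfrac\tau2\sum_{k\le n}h_{n,k}\|\Delta_k\|^2.$$
The last sum tends to zero by (3.5), $(C_2)$ and dominated convergence.

The sequence $\{x_n\}$ is bounded by (3.5). Choose a subsequence along which $N_nO_n\to0$ and $x_n$ converges weakly to some $\bar x$. By Step 1 and weak lower semicontinuity of $G$, we have $\bar x\in S$. Hence
$$\lim D_n\ge\tfrac12\|\bar x-u\|^2\ge D^*.$$
By (3.5), the whole sequence converges strongly to $q$. □

*Proof of Theorem 3.1(i).* Conditions $(C_1)$ and $(C_2)$ follow at once from (3.3). Also, for $n\ge2$,
$$\mu_n\ge1-\max\{\alpha_n/\alpha_k:\kappa_{n,k}>0\},\tag{3.9}$$
where an empty maximum is $0$.

If $\kappa_{n,k}>0$, then $\theta_n-\theta_k>1-\alpha_k$. For $k\ge2$ we have $\alpha_k\le1/2$, so Lemma 2.5 gives $\alpha_n/\alpha_k\le e^{-1/2}$. For $k=1$ we have $\alpha_n/\alpha_1\le1/2$. Thus $\mu_n\ge1/3$ for all $n$.

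By $(B_2)$, $1/\alpha_{n+1}-1/\alpha_n\le3/(n\alpha_n)$. So $(C_3)$ holds with $c_n=n\alpha_n/9$, and $(C_4)$ reduces to (1.4). □

**Remark 3.5.** Theorem 3.2 also covers the window rule for the faster rates $\alpha_n=n^{-a}$, $0<a<1$, suggested in [18]. Put $c=1-2^{-a}$. If $\kappa_{n,k}>0$, then either $k\le n/2$ or $2(n-k)\alpha_n\ge c$. In both cases $1-k/n\ge c/(2n\alpha_n)$. So (3.9) gives $\mu_n\ge ac/(2n\alpha_n)$, and one can take $c_n=c/2$.

**Remark 3.6.** Identity (3.6) explains why the proportional rule does not need (1.4). Let $\phi$ be of potential type and $S\neq\emptyset$. Suppose that $\mu_n\ge0$, $\sum\mu_n=\infty$, and $\kappa_{n,k}\ge\eta_nh_{n-1,k}$ with $\eta_n\in[0,1]$ and $\sum\eta_n=\infty$. Put
$$E_n=\sum_{k\le n}h_{n,k}\big(G_n-\ell_k(x_n)\big)\ge0.$$
By (3.5) and (3.6), $\sum\eta_nE_n<\infty$, so $E_n\to0$ along a subsequence. Since
$$D_n=\tfrac12\|x_n-u\|^2+(\mu_1+\dots+\mu_n)G_n-E_n,$$
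we also have $G_n\to0$ along that subsequence. The argument of Step 4 then gives $x_n\to q$.

## 4. Nonconvergent Examples

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and call the two components *horizontal* and *vertical*. The orbit we construct circles the vertical axis about once per window, at a distance of order $\theta_n^{-1/4}$. Its height oscillates slowly forever. We first describe it in continuous time.

Let $\varrho$ be nonnegative, nonincreasing and integrable on $[3,\infty)$. For $s\ge3$ put
$$B_0(s)=1+10\int_3^\infty\Big(\varrho(v)+\frac1{v(\log v)^{3/2}}\Big)\frac{v\,dv}{v+s},\qquad\omega=-B_0',$$
$$\xi(s)=\tfrac1{400}\sin\log\log s,\qquad B=B_0+\xi,\qquad\varepsilon(s)=(2s)^{-1/2}.$$
Dominated convergence gives $B_0\to1$ and $B_0^{(j)}=o(s^{-j})$ for $j\ge1$. The same derivative estimates hold for $\xi$. Restricting the integral for $\omega$ to $v\le s$, we obtain, for large $s$,
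$$\varrho(s)+\frac1{s(\log s)^{3/2}}\le\omega(s)=o(1/s).\tag{4.1}$$

For a parameter $p\ge1$ define
$$Z(s)=\sqrt{B(s)/\varepsilon(s)}\;e^{i(2\pi s-\sqrt{2s})},\qquad b(s)=\sqrt{p^2+4\pi\xi(s)},$$
$$\nu(s)=\big(Z'(s),-b(s)\big),\qquad y(s)=-\int_{s-1}^s\nu(v)\,dv,\qquad K(s,t)=\langle\nu(s),y(s)-y(t)\rangle.$$

**Lemma 4.1.** *There is $s_0$, independent of $p$, such that for $s\ge s_0$:*

(a) $20\le-\sqrt s\,\langle\nu(s),y'(s)\rangle\le35$;

(b) $\langle\nu'(t),y'(s)\rangle\ge1$ *whenever* $|t-s|\le1/6$;

(c) $K(s,t)+\gamma K(t,s)\ge\omega(s)$ *whenever* $t\ge s+1/8$ *and* $0\le\gamma\le e^{s-t}$.

*Proof.* All asymptotic symbols refer to $s\to\infty$ and are uniform in $p$. Functions written without an argument are evaluated at $s$.

**Step 1.** *Polar forms.* Put $\beta=-B'/(2B)$. By (4.1) and the estimate $\xi'=O(1/(s\log s))$,
$$\beta=o(\varepsilon^2),\qquad\varepsilon^3+\beta^2/\varepsilon^2=o(\omega).\tag{4.2}$$
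We have $Z'/Z=2\pi i-i\varepsilon+\varepsilon^2/2-\beta$, and therefore
$$Z(s-1)/Z(s)=\exp\big(i\varepsilon-\varepsilon^2/2+\beta+O(\varepsilon^3)\big).$$
So the horizontal part $Y(s)=Z(s-1)-Z(s)$ of $y(s)$ satisfies
$$Y=i\varepsilon Z\exp\big(i(\varepsilon-\beta/\varepsilon)+O(\varepsilon^2)\big).$$
Differentiating these remainders gains a factor $\varepsilon^2$, because $\varepsilon'=-\varepsilon^3$ and $\beta^{(j)}=O(\varepsilon^{2+2j})$. We may thus write $Y=|Y|e^{i\psi}$ and $Z'=|Z'|e^{i(\psi-\chi)}$, where
$$\begin{aligned}(\log|Y|)'&=-\varepsilon^2/2-\beta+O(\varepsilon^4),&\psi'&=2\pi-\varepsilon+O(\varepsilon^3),\\ \chi&=\varepsilon-\beta/\varepsilon+O(\varepsilon^2),&M&:=|Z'||Y|=2\pi B+O(\varepsilon).\end{aligned}\tag{4.3}$$
In particular, $6\le M\le7$ for large $s$.

**Step 2.** *Proof of (a) and (b).* By (4.3),
$$\langle Z',Y'\rangle=-M\psi'\sin\chi+O(\varepsilon^2)=-(2\pi M+o(1))\varepsilon.$$
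Since $bb'=2\pi\xi'$, the vertical contribution to $\langle\nu,y'\rangle$ is $O(1/s)$. This proves (a).

Next, $Z''=(2\pi i+O(\varepsilon))Z'$ and $Y'=(2\pi i+O(\varepsilon))Y$. For $|t-s|\le1/6$ it follows that
$$\langle\nu'(t),y'(s)\rangle=4\pi^2M\cos2\pi(t-s)+o(1).$$
This proves (b).

**Step 3.** *An expansion of $K$.* Put
$$\delta=t-s,\qquad\varkappa=|Y(t)|/|Y(s)|,\qquad\Theta=\psi(t)-\psi(s)+\chi(s).$$
The horizontal contribution to $K(s,t)$ is exactly
$$M\big[\varkappa(1-\cos\Theta)+\cos\chi-\varkappa\big].\tag{4.4}$$
Let $|\delta|\le8$. By (4.3),
$$\cos\chi-\varkappa=(\delta-1)(\varepsilon^2/2+\beta)+2\beta+O(\varepsilon^3+\beta^2/\varepsilon^2).$$
The vertical contribution is
$$b(s)\int_{s-1}^s\big(b(v+\delta)-b(v)\big)\,dv=2\pi\xi'\delta+O(\varepsilon^4).$$
Also $2M\beta+2\pi\xi'=2\pi\omega+O(\varepsilon^3)$. Using (4.2), we obtain, uniformly for $|\delta|\le8$,
$$K(s,t)=M\Big[(1+o(1))(1-\cos\Theta)+(1+o(1))(\delta-1)\frac{\varepsilon^2}2\Big]+(2\pi+o(1))\omega.\tag{4.5}$$

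**Step 4.** *Proof of (c) for $1/8\le\delta\le8$.* By linearity it suffices to treat $\gamma=0$ and $\gamma=e^{-\delta}$.

Let $\gamma=0$. If $\delta\ge1-\varepsilon$, the bracket in (4.5) is at least $-\varepsilon^3$, and $\varepsilon^3=o(\omega)$. If $\delta<1-\varepsilon$, then
$$\Theta=2\pi\delta+\varepsilon(1-\delta)+o(\varepsilon)\in[5\varepsilon,\,2\pi-5\varepsilon],$$
so the bracket is positive. In both cases $K(s,t)\ge\omega$.

Let $\gamma=e^{-\delta}$, and let $\vartheta\in[-\pi,\pi]$ be congruent to $\psi(t)-\psi(s)$ modulo $2\pi$. Apply (4.5) to $(s,t)$ and to $(t,s)$. Then $M^{-1}\big(K(s,t)+\gamma K(t,s)\big)$ equals
$$(1+o(1))\big[1-\cos(\vartheta+\chi(s))\big]+\gamma(1+o(1))\big[1-\cos(\vartheta-\chi(t))\big]+\frac{\varepsilon^2}2\big[\delta-1-\gamma(\delta+1)+o(1)\big].$$
Since $\gamma(\delta+1)\le1$, the last term is at least $-\varepsilon^2$. If $|\vartheta|\ge3\varepsilon$, the first term is at least $(2-o(1))\varepsilon^2$, so the total is at least $\varepsilon^2/2$.

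If $|\vartheta|<3\varepsilon$, the first two terms add up to
$$\tfrac12\big[(\vartheta+\varepsilon)^2+\gamma(\vartheta-\varepsilon)^2\big]+o(\varepsilon^2)\ge\frac{2\gamma}{1+\gamma}\varepsilon^2+o(\varepsilon^2).$$
The total is then at least
$$\frac{\varepsilon^2}2\Big[(1-\gamma)\Big(\delta-\frac{1-\gamma}{1+\gamma}\Big)+o(1)\Big].$$
Here $(1-\gamma)/(1+\gamma)=\tanh(\delta/2)\le\delta/2$. In both cases the total is at least a fixed positive multiple of $1/s$, and (c) follows from (4.1).

**Step 5.** *Proof of (c) for $\delta>8$.* Put $\bar\delta=\min\{1,\delta/s\}\ge8/s$. By (4.3),
$$\varkappa\le(t/s)^{-1/5}\le1-\bar\delta/8,\qquad1/\varkappa\le(t/s)^{1/3}\le1+\delta/(3s).$$
Both $1-\cos\chi(s)$ and $1-\cos\chi(t)$ are at most $1/(2s)$.

For $v\ge s-1$ we have $|\xi(v+\delta)-\xi(v)|\le\bar\delta/200$. Hence the vertical contributions to $K(s,t)$ and $K(t,s)$ have modulus at most $4\pi\bar\delta/200\le\bar\delta/8$. From (4.4),
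$$K(s,t)\ge6\Big(\frac{\bar\delta}8-\frac1{2s}\Big)-\frac{\bar\delta}8\ge\frac2s,\qquad K(t,s)\ge-7\Big(\frac1{2s}+\frac\delta{3s}\Big)-\frac\delta{8s}\ge-\frac{3\delta}s.$$
As $3\delta e^{-\delta}\le1$, the left side of (c) is at least $1/s\ge\omega$. □

*Proof of Theorem 3.1(ii) and (iii).* For (iii) take $\varrho=0$. For (ii) take $\varrho=80n\alpha_n/\sqrt{\theta_n}$ on $I_n$. This function is nonincreasing, and it is integrable because (1.4) fails. We choose a large integer $k_0$ first, independently of $p$, and a large $p$ last.

**Step 1.** *The prescribed orbit.* The sequence $\{\alpha_k\}$ is strictly decreasing. Choose
$$0<a_1<\dots<a_{k_0}=a_{k_0+1}=\dots=1,$$
with $a_1$ so close to $1$ that $\sigma_k:=\alpha_ka_k$ is strictly decreasing. Put
$$\nu_k=(0,-pa_k)\quad(k<k_0),\qquad\nu_k=\frac1{\alpha_k}\int_{I_k}\nu\quad(k\ge k_0).$$
Let $\hat\nu$ equal $\nu_k$ on $I_k$ and $0$ on $(-\infty,0]$. Define
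$$d_n=\alpha_n\nu_n,\qquad x_n=-\int_{\theta_n-1}^{\theta_n}\hat\nu=-\sum_{k\le n}h_{n,k}d_k.$$
Then $x_n+d_n=x_{n-1}+\sum_{k<n}\kappa_{n,k}d_k$. By Lemma 2.1 and induction, this is the orbit of (3.1) with $g=0$, $u=0$ and $r=1$ for any bifunction satisfying $(A_1)$–$(A_4)$ and
$$\phi(x_n,z)\ge\langle d_n,z-x_n\rangle,\qquad z\in\mathbb R^3,\ n\ge1.\tag{4.6}$$

**Step 2.** *Discrete estimates.* Let $n_0$ be the first index with $\theta_{n_0}-1\ge\theta_{k_0-1}$. For $n\ge n_0$, the point $x_n$ involves only the $\nu_k$ with $k\ge k_0$. Put
$$\dot x_n=\frac{x_n-x_{n-1}}{\alpha_n}=\frac1{\alpha_n}\int_{I_n}\big(\hat\nu(v-1)-\hat\nu(v)\big)\,dv.$$
We have $Z',Z''=O(s^{1/4})$, $b'=O(1/p)$ and $\alpha_k\le e^{1-\theta_k}$. Hence each of
$$\nu_n-\nu(\theta_n),\quad x_n-y(\theta_n)\quad(n\ge n_0),\qquad\dot x_n-y'(\theta_n)\quad(n>n_0)$$
has horizontal part $O(e^{-\theta_n/2})$ and vertical part $O(e^{-\theta_n/2}/p)$.

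The vertical part of $\nu$ is $O(p)$, while those of $y'$ and $y(s)-y(t)$ are $O(1/p)$. So the resulting errors in the inner products of Lemma 4.1 are exponentially small, uniformly in $p$. For large $k_0$ and all $k>n_0$ we get
$$1\le-\sqrt{\theta_k}\,\langle\nu_k,\dot x_k\rangle\le40,\qquad\langle\nu'(v),\dot x_k\rangle>0\quad\text{if }|v-\theta_k|\le\tfrac16.\tag{4.7}$$

Put $K_{n,m}=\langle\nu_n,x_n-x_m\rangle$. For $n\ge n_0$, $s=\theta_n$, $t=\theta_m\ge s+1/8$ and $0\le\gamma\le e^{s-t}$, we also get
$$K_{n,m}+\gamma K_{m,n}\ge\omega(s)/2,\qquad K_{m,n}=O(t^{1/4}).\tag{4.8}$$
Indeed, the error in the first estimate is $O\big((s^{1/4}+e^{s-t}t^{1/4})e^{-s/2}\big)=o(\omega(s))$.

**Step 3.** *Prescribed values.* Put $\zeta_n=\sum_{k\le n}h_{n,k}\sigma_k$. This is the integral over $(\theta_n-1,\theta_n]$ of the nondecreasing step function that equals $a_k$ on $I_k$ and vanishes on $(-\infty,0]$. By the choice of $a_k$ and $n_0$,
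$$\zeta_1<\dots<\zeta_{n_0}=\zeta_{n_0+1}=\dots=1.$$
Define
$$\varphi_n=\begin{cases}p^2\displaystyle\sum_{n\le j<n_0}\tfrac12(\sigma_j+\sigma_{j+1})(\zeta_{j+1}-\zeta_j),&n<n_0,\\[2mm] -\displaystyle\sum_{k>n}\alpha_k^2\langle\nu_k,\dot x_k\rangle,&n\ge n_0.\end{cases}$$
By (4.7) and Lemma 2.5,
$$0\le\varphi_n\le40\,n\alpha_n^2/\sqrt{\theta_n},\qquad n\ge n_0.\tag{4.9}$$
Let $J_{n,m}=\varphi_m-\varphi_n-\langle d_n,x_m-x_n\rangle$, so that
$$J_{n,m}+J_{m,n}=\langle d_n-d_m,x_n-x_m\rangle.$$
We show that this sum is always nonnegative, and that in case (ii) every $J_{n,m}$ is nonnegative.

**Step 4.** *Close pairs: $n,m\ge n_0$ and $|\theta_m-\theta_n|\le1/8$.* We have
$$J_{n,m}=\operatorname{sgn}(m-n)\sum_k\alpha_k\langle d_k-d_n,\dot x_k\rangle,$$
where $\min\{n,m\}<k\le\max\{n,m\}$. Moreover,
$$\langle d_k-d_n,\dot x_k\rangle=\alpha_n\langle\nu_k-\nu_n,\dot x_k\rangle+(\alpha_k-\alpha_n)\langle\nu_k,\dot x_k\rangle.$$
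The vector $\nu_k-\nu_n$ is the mean of $\int_v^{v'}\nu'$ over $v\in I_n$ and $v'\in I_k$. By (4.7), both terms on the right have the sign of $k-n$. Hence $J_{n,m}\ge0$.

**Step 5.** *Distant pairs: $n\ge n_0$, $s=\theta_n$ and $t=\theta_m>s+1/8$.* By Lemma 2.5, $\gamma:=\alpha_m/\alpha_n\le e^{s-t}$. So (4.8) gives
$$J_{n,m}+J_{m,n}=\alpha_n(K_{n,m}+\gamma K_{m,n})\ge0.$$

Now consider case (ii). By (4.8) with $\gamma=0$, together with (4.1) and (4.9),
$$J_{n,m}\ge\alpha_n\varrho(\theta_n)/2-\varphi_n\ge0.$$
To estimate $J_{m,n}$, let $j$ be the first index with $\theta_j\ge t-1/16$. For large $k_0$ we have $\theta_j\le t-1/20$, so $n<j<m$. By (4.7),
$$\varphi_n-\varphi_m\ge t^{-1/2}\sum_{n<k\le j}\alpha_k^2\ge\frac{\alpha_j}{16\sqrt t}.$$
Let $\Sigma<\infty$ be the sum of the series in (1.4). By $(B_2)$, $j\alpha_j\sqrt{\theta_j}\le\Sigma$. Lemma 2.5 then gives $\alpha_j/\alpha_m\ge\exp\big(\sqrt{t-1}/(20\Sigma)\big)$. Consequently, for large $k_0$,
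$$J_{m,n}\ge\alpha_m\Big(\frac{\exp\big(\sqrt{t-1}/(20\Sigma)\big)}{16\sqrt t}-O(t^{1/4})\Big)\ge0.$$
We now fix $k_0$.

**Step 6.** *Early pairs: $n\ne m$ and $\min\{n,m\}<n_0$.* The horizontal parts of $x_n$ and $d_n$ are bounded and do not depend on $p$. Their vertical parts are $p\zeta_n+O(1/p)$ and $-p\sigma_n+O(1/p)$. With (4.9), this gives, uniformly in $n$ and $m$,
$$J_{n,m}=p^2\sum_j\big|\sigma_n-\tfrac12(\sigma_j+\sigma_{j+1})\big|(\zeta_{j+1}-\zeta_j)+O(1),$$
where $\min\{n,m\}\le j<\max\{n,m\}$. The first term of the sum is at least
$$\tfrac12\min_{j<n_0}(\sigma_j-\sigma_{j+1})(\zeta_{j+1}-\zeta_j)>0.$$
So $J_{n,m}\ge0$ for all these pairs once $p$ is large. Fix such a $p$.

**Step 7.** *Conclusion.* We have $d_n\to0$ and $x_n-(0,b(\theta_n))\to0$. Since $\theta_n\to\infty$ and $\alpha_n\to0$, the sequence $\{x_n\}$ is bounded and its cluster set is
$$\{0\}\times\Big[\sqrt{p^2-\pi/100},\ \sqrt{p^2+\pi/100}\Big].$$

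In case (ii), put
$$\varphi(x)=\sup_n\{\varphi_n+\langle d_n,x-x_n\rangle\}.$$
This function is convex and Lipschitz. Since every $J_{n,m}$ is nonnegative, $\varphi(x_n)=\varphi_n$ and $d_n\in\partial\varphi(x_n)$. Thus (4.6) holds, and every cluster point of $\{x_n\}$ minimizes $\varphi$.

In case (iii), the set $\{(x_n,d_n)\}$ is monotone and bounded. Extend it to an operator $A$ as in Lemma 2.3, and put
$$\phi(x,z)=\max_{v\in Ax}\langle v,z-x\rangle.$$
Conditions $(A_1)$, $(A_2)$, $(A_4)$ and (4.6) are immediate. Condition $(A_3)$ holds because $A$ has bounded range and a closed graph. The closed graph also gives $0\in A\bar x$ at each cluster point $\bar x$, so $EP(\phi)\ne\emptyset$. □

The threshold is also exact for explicit gradient steps.

**Corollary 4.2.** *Assume $(B_1)$ and $(B_2)$, and let $h_{n,k}$ be given by (3.3). Let $g:H\to\mathbb R$ be convex, with $L$-Lipschitz gradient and $U=\arg\min g\ne\emptyset$. For $\lambda>0$ with $\lambda L\le1$, define*
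$$z_n=u-\lambda\sum_{k<n}h_{n,k}\nabla g(z_k).$$
*If (1.4) holds, then $z_n\to P_Uu$ strongly. If (1.4) fails, then $\{z_n\}$ fails to converge for some such $g$ on $\mathbb R^3$, with $\lambda=L=1$ and $u=0$.*

*Proof.* By Lemma 2.4, $I-\lambda\nabla g$ is the proximal mapping of a proper l.s.c. convex function $G$. Its minimizers form the set $U$, and we normalize $\min G=0$. Put $d_n=\lambda\nabla g(z_n)$ and $x_n=z_n-d_n$.

Then (3.2) holds, and (3.4) holds with $\tau=0$. The proof of Theorem 3.2 uses the scheme only through these two relations. So (1.4) gives $x_n\to P_Uu$ and $d_n\to0$.

For the converse, take $g$ to be the Moreau envelope of the function $\varphi$ in Theorem 3.1(ii). Then $z_n=x_n+d_n$ does not converge. □

**Remark 4.3.** Let $\alpha_n=1/(n(1+\log n)^a)$ with $0\le a<1$. The oldest index $k$ kept at time $n$ satisfies $\log(n/k)\sim(\log n)^a$. The terms of (1.4) have order $n^{-1}(\log n)^{-(1+3a)/2}$. Hence the window rule converges on all consistent problems of potential type exactly when $a\le1/3$.

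With $g=0$, the proportional rule converges for all these values of $a$ and every bifunction satisfying $(A_1)$–$(A_4)$ with $EP(\phi)\neq\emptyset$ [18, 15]. The failures above therefore come only from the order of withdrawal.

**Remark 4.4.** Our convergence results use a constant anchor $u$. We do not claim them for the general pair $(f,F)$ of (1.3), or for steps $1/L<\lambda<2/L$.

## 5. Numerical Test

**Example 5.1.** We illustrate the window rule on the problem of [18, Example 4.1]. Let $C=[-20,20]$, $\phi(x,y)=-4x^2+3xy+y^2$ and $g(x)=x^2$. Since
$$\tfrac52(y^2-x^2)-\phi(x,y)=\tfrac32(y-x)^2,$$
the bifunction is of potential type, and $S=\{0\}$.

Take $r=1$, $\lambda=1/4$, $\alpha_n=1/n$ and $u=12$. While the constraint is inactive, (3.1) reads $x_n=x_{n-1}/12+e_n/6$. Table 1 lists the first iterates. Condition (1.4) holds, so Theorem 3.1(i) gives $x_n\to0$.

Table 1: The first iterates under the window rule.

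| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $e_n$ | 0 | 5.500 | 3.667 | 2.750 | 2.200 | 1.833 | 1.657 |
| $x_n$ | 1 | 1.000 | 0.694 | 0.516 | 0.410 | 0.340 | 0.304 |
| $d_n$ | 11 | 5.500 | 3.972 | 2.928 | 2.307 | 1.903 | 1.692 |

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[2] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63**(1994), 123–145.

[3] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., **195**(2022), 553–603.

[4] J. P. Boyle and R. L. Dykstra, *A method for finding projections onto the intersection of convex sets in Hilbert spaces*, Lecture Notes in Statist., **37**, Springer, 1986, 28–47.

[5] P. L. Combettes and L. E. Glaudin, *Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods*, SIAM J. Optim., **27**(2017), 2356–2380.

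[6] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117–136.

[7] N. Gaffke and R. Mathar, *A cyclic projection algorithm via duality*, Metrika, **36**(1989), 29–54.

[8] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29**(1991), 403–419.

[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957–961.

[10] H. Hundal and F. Deutsch, *Two generalizations of Dykstra's cyclic projections algorithm*, Math. Program., **77**(1997), 335–355.

[11] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46–55.

[12] Yu. Nesterov, *Primal-dual subgradient methods for convex problems*, Math. Program., **120**(2009), 221–259.

[13] *Nonconvergent Nesterov trajectories for smooth convex objectives*, preprint, arXiv:2612.36924 (2026).

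[14] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math., **17**(1966), 497–510.

[15] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, preprint, arXiv:2612.09454 (2026).

[16] M. Tian and L. Liu, *Iterative algorithms based on the viscosity approximation method for equilibrium and constrained convex minimization problem*, Fixed Point Theory Appl., **2012:201**(2012), 1–17.

[17] H. K. Xu, *Averaged mappings and the gradient-projection algorithm*, J. Optim. Theory Appl., **150**(2011), 360–378.

[18] M. Yazdi, M. M. Shabani and S. Hashemi Sababe, *An iterative method for equilibrium and constrained convex minimization problems*, Kyungpook Math. J., **62**(2022), 89–106.
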